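# Online Tensor Completion from a Cold Start: Memory Thresholds, a Square-Root Law and a Trilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a warm start, online algorithms complete a low-rank $d\times\cdots\times d$ tensor of order $m$ with about $d$ words of memory. The standard warm start, however, stores about $d^{m/2}$ observations. We determine how much of this storage is needed. A one-pass, polynomial-time algorithm attains the offline sample size $d^{m/2+\varepsilon}$ with memory $d^{\lceil m/2\rceil/2}$, roughly the square root of the data. This memory exponent is optimal for every order in the low-degree sense: whatever a one-pass learner with polynomially less memory computes, the low-degree part of its output is asymptotically uncorrelated with the tensor. From order five on, linear memory, low degree and the offline sample size can therefore be had two at a time, but not together. With memory $d^\gamma$, the sample exponent is $m-2\sqrt{m\gamma}+O(\gamma)$, and at linear memory we identify it exactly for infinitely many orders. The lower bound holds even when the memory far exceeds the size of the parameter, a regime in which there is no information-theoretic obstruction.

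## 1 Introduction

Multi-way data from recommender systems, networks and sensors often arrive one entry at a time, in volumes too large to retain. Low-rank tensor models suit this setting, because an order-$m$ tensor with side $d$ and bounded Tucker ranks has only $O(d)$ parameters.

Offline tensor completion is well understood. About $d$ random entries suffice statistically, while polynomial-time methods use about $d^{m/2}$ (Barak and Moitra, 2016; Montanari and Sun, 2018; Xia and Yuan, 2019; Xia, Yuan and Zhang, 2021). With noise, the larger size is believed to be necessary, because the problem contains planted noisy $m$-XOR.

Li, Cai, Chen and Xia (2023) developed the online theory. From a warm start, their online Riemannian gradient descent (oRGrad) needs $\tilde O(d)$ entries, keeps only a factored estimate, and attains optimal error and logarithmic regret. Their initialization for completion is offline and collects $\tilde O(d^{m/2})$ observations. The memory cost of the whole procedure is thus decided before the online phase begins. This leaves the basic question open: **how much memory does an efficient online learner need to match an offline one, and what does it lose with less?**

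For dense observations, the answer is discouraging. In asymmetric tensor PCA, a one-pass algorithm with $n$ samples and $s$ bits needs $ns\gtrsim d^m$ (Dudeja and Hsu, 2024). See Ding, Lin and Fang (2026) for recent algorithms in that model, and Garg et al. (2026) for other planted structures. These bounds cannot extend to completion at moderate noise levels. An observed entry occupies $O(\log d)$ bits, so a learner can store $\tilde O(d)$ entries and search exhaustively. For the same reason, streaming lower bounds for constraints of fixed arity concern memory below the length of the hidden assignment (Kapralov, Khanna and Sudan, 2015; Kapralov and Krachun, 2019; Garg, Kothari and Raz, 2020).

The low-degree method (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019) excludes exhaustive search, but it ignores memory and stops at $d^{m/2}$. An answer must combine the two restrictions.

**Our contributions.** For memory $d^\gamma$, call an integer $b$ *admissible* if $2\gamma<b\le\lceil m/2\rceil$. Define

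$$
\alpha_{\sf low}=\max_b\Big\{m+1-b-\gamma\Big(\frac{m+2}{b}-2\Big)\Big\},\qquad
\alpha_{\sf up}=\max_b\Big\{m+1-b-\gamma\Big(\Big\lfloor\frac{m+2}{b}\Big\rfloor-2\Big)\Big\}. \tag{1}
$$

The maxima run over admissible $b$. Both exponents are set to $m/2$ if there is none.

**(a)** We give a one-pass algorithm with memory $O(d^\gamma)$ and sample size $O(d^{\alpha_{\sf up}+\varepsilon})$, for any $\gamma\ge1$ and fixed rank and accuracy. It needs no initialization and no condition-number assumption (Theorem 1).

**(b)** With at most $d^{\alpha_{\sf low}-\varepsilon}$ observations, *every* one-pass learner with that memory loses the low-degree information in the stream (Theorem 2). Its updates may be arbitrary, and it may remember all past positions for free. Above $d^{\alpha_{\sf up}+\varepsilon}$, constant degree suffices (Theorem 3).

**(c)** The two bounds locate the memory threshold for offline performance at exactly $\gamma=\lceil m/2\rceil/2$, for every $m\ge3$. Below the threshold they give the sample exponent $m-2\sqrt{m\gamma}+O(\gamma)$ (Theorem 4). For any fixed polynomial memory and large $m$, the sample size is thus nearly the square of the offline one.

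| Order $m$ | 3 | 4 | 5 | 6 | 7 | 10 | 14 |
|---|---|---|---|---|---|---|---|
| Offline sample size | 3/2 | 2 | 5/2 | 3 | 7/2 | 5 | 7 |
| **Memory needed to match it** | 1 | 1 | 3/2 | 3/2 | 2 | 5/2 | 7/2 |
| **Samples at linear memory, lower bound** | 3/2 | 2 | 8/3 | 10/3 | 4 | 6 | 9 |
| **Samples at linear memory, algorithm** | 3/2 | 2 | 11/4 | 7/2 | 4 | 6 | 9 |
| Dense observations at linear memory (Dudeja–Hsu lower bound) | 2 | 3 | 4 | 5 | 6 | 9 | 13 |

*Table 1: Exponents of $d$. Bold rows are proved here, with lower bounds in the sense of Theorem 2. The values $11/4$ and $7/2$ improve on (1) and come from Lemma 2.*

The algorithm builds on subsampled power iteration (Feldman, Perkins and Vempala, 2015), neighborhood growth for sparse tensors (Shah and Yu, 2019), and random sparsification of iterates (Lim and Weare, 2017). The lower bound borrows from Kapralov and Krachun (2019) the idea of tracking the Fourier mass of a streaming posterior. We track each Taylor coefficient in the signal strength separately, which allows the memory to exceed the parameter size.

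## 2 Methodology

### 2.1 Background and notations

The order $m\ge3$ is fixed. For nonempty $A\subseteq[m]$, let $\mathbb H_A$ be the space of real functions on $[d]^A$. Its inner product is the *average* of the pointwise product, so $\|\mathcal T\|$ is the root mean square entry of $\mathcal T$. The unfolding $\mathcal T_A:\mathbb H_{A^c}\to\mathbb H_A$ is
$$(\mathcal T_Ag)(y)=\mathbb E_z\,\mathcal T(y,z)g(z),$$
with $z$ uniform. Its Hilbert–Schmidt norm is $\|\mathcal T\|$.

An operator on $\mathbb H_A$ acts on tensors along the modes in $A$. We write $ff^\top$ for the operator $g\mapsto\langle f,g\rangle f$, $\|\cdot\|_{\rm op}$ for the operator norm, and $|\cdot|_2$ for the ordinary Euclidean norm. The Tucker ranks of $\mathcal T$ are the ranks of the unfoldings $\mathcal T_{\{j\}}$. Let $\varrho_r$ be the distance from $\mathcal T$ to the tensors with all Tucker ranks at most $r$.

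### 2.2 Online completion with bounded memory

**Assumption 1.** The observations $(\omega_t,Y_t)$ are i.i.d., $\omega_t$ is uniform on $[d]^m$, $|Y_t|\le1$, and $\mathbb E[Y_t\mid\omega_t]=\mathcal T(\omega_t)$.

**Definition 1.** An *$s$-bit learner* has a fixed initial state $M_0$ and states
$$M_t=F_t(M_{t-1},Y_t,\omega_1,\dots,\omega_t)\in\{0,1\}^s,\qquad s\ge1.$$
An *output at time $n$* is any function of $(M_n,\omega_1,\dots,\omega_n)$. All maps are arbitrary and may depend on a random seed.

Free access to past positions only strengthens the lower bound. Our algorithm is charged for everything it stores, with one word per index or real number.

### 2.3 Probe propagation

A *probe* of size $N$ on the modes $A$ is a set $\Omega\subseteq[d]^A$ of $N$ points with weights $w:\Omega\to[-1,1]$. We identify it with
$$\pi=\frac{d^{|A|}}{N}\,w\,\mathbf 1_\Omega\in\mathbb H_A .$$
Probes on disjoint sets of modes represent their tensor product implicitly. Their memory costs add, while the numbers of points they cover multiply. Algorithm 1 contracts $\mathcal T$ against such a product.

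> **Algorithm 1: Transfer**
>
> **Input:** probes $(\Omega_i,w_i)$ on a partition $A_1,\dots,A_k$ of $A^c$, and a size $N\le d^{|A|}$.
>
> Start with $\Omega=\emptyset$. While $|\Omega|<N$:
> 1. Read the next observation $(\omega,Y)$, and *accept* it if $\omega_{A_i}\in\Omega_i$ for all $i$.
> 2. If it is accepted and $\omega_A\notin\Omega$, add $\omega_A$ to $\Omega$ with weight $Y\prod_iw_i(\omega_{A_i})$.
>
> **Output:** the resulting probe on $A$.

**Definition 2.** An *$\alpha$-schedule* is a finite rooted tree with nodes labeled $(A,h)$, where $\emptyset\ne A\subsetneq[m]$. Leaves have $h=0$. If an internal node has children $(A_i,h_i)$, then the $A_i$ partition $A^c$ and
$$0\le h\le\min\Big\{\gamma,\ |A|,\ \alpha-m+|A|+\sum_ih_i\Big\}. \tag{2}$$
The schedule is *complete* if its root is $(\{1\},1)$.

A leaf is evaluated by drawing one uniform point and giving it weight one. An internal node is evaluated by evaluating its children in turn and then running Transfer with $N=\lceil d^h\rceil$. Every call reads fresh observations.

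> **Algorithm 2: Online completion from a cold start**
>
> **Input:** a complete schedule and an integer $K$.
>
> 1. For each mode $j$, relabel the schedule so that its root is $(\{j\},1)$. Repeat the following $K$ times: evaluate the children of the root, run the root's Transfer $K$ times with these same children, and store the average $\hat f$ of its outputs.
> 2. Let $\hat\Pi_j$ project onto the span of the $K$ vectors stored for mode $j$. Compute an orthonormal basis of this span.
> 3. For each tensor product $\mathcal B$ of basis vectors, let $\hat c_{\mathcal B}$ be the average of $Y\mathcal B(\omega)$ over the next $K^{m+1}$ observations.
>
> **Output:** $\hat{\mathcal T}=\sum_{\mathcal B}\hat c_{\mathcal B}\mathcal B$, in factored form.

The square root arises as follows. Suppose probes on $b$ modes already fill the memory. We alternate between two probes on $b-1$ modes and cover the remaining modes with about $m/b$ full probes. Each round then multiplies the probe size by about $d^{\alpha-m+b+\gamma m/b}$. As $b$ decreases, the worst stage is $b\approx\sqrt{m\gamma}$.

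## 3 Online Noisy Tensor Completion without a Warm Start

**Theorem 1.** Suppose Assumption 1 holds, and fix $\gamma\ge1$ and $\varepsilon>0$. There are a complete schedule and a constant $C$, both depending only on $(m,\gamma,\varepsilon)$, with the following property. For any $r\ge1$ and $\tau\in(0,1)$, put $B=(2r/\tau)^C$. With a suitable $K\le B$, Algorithm 2 guarantees
$$\mathbb E\|\hat{\mathcal T}-\mathcal T\|^2\le\tau^2+C\varrho_r^2 .$$
It uses at most $Cd^\gamma+Bd$ words. Its expected numbers of observations and of operations are at most $Bd^{\alpha_{\sf up}+\varepsilon}$.

**Weak signals and binary responses.** If $r$ and $1/\tau$ are $d^{o(1)}$, then so is $B$. The exponents are therefore unchanged for signals of size $d^{-o(1)}$. The theorem also covers $\mathcal T=\varphi(\Theta)$, where $\varphi$ is a continuous link and $\Theta$ is bounded with fixed ranks. Entrywise polynomials of $\Theta$ have bounded ranks, so $\varrho_r\to0$ as $r\to\infty$, uniformly in $d$.

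**Relation to oRGrad.** The local theory of Li et al. (2023, Theorems 6 and 11) starts from an incoherent estimate whose error is a small multiple of the signal strength $\lambda_{\min}$. When $r$ and $1/\lambda_{\min}$ are $d^{o(1)}$, Theorem 1 reaches such accuracy with $B=d^{o(1)}$. Rank truncation and their trimming step act on the factors of $\hat{\mathcal T}$, so they fit in the same memory. Our exponents thus describe the burn-in that precedes their logarithmic-regret phase.

## 4 A Low-Degree Lower Bound under Bounded Memory

The hard instance has rank one and is perfectly incoherent.

**Assumption 2.** In Assumption 1, $Y_t\in\{\pm1\}$ and $\mathcal T=\lambda\,u_1\otimes\cdots\otimes u_m$. Here $0<\lambda\le1$, and the $u_j\in\{\pm1\}^d$ are independent and uniform.

Let $\mathbb P$ denote this law, and let $\mathbb Q$ denote the law with $\lambda=0$. Given the positions and the seed, every output $\psi$ is a multilinear polynomial in $Y_1,\dots,Y_n$. Let $\psi^{\le D}$ be its part of degree at most $D$. For a tensor-valued output, this is taken entrywise.

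**Theorem 2.** Suppose Assumption 2 holds, and fix $\gamma>0$ and $\varepsilon\in(0,1)$. There are constants $c=c(m,\gamma,\varepsilon)>0$ and $C_m$ such that the following holds for large $d$. Let
$$s\le d^{\gamma+c},\qquad n\le d^{\alpha_{\sf low}-\varepsilon},$$
and let $D\ge1$ satisfy one of these conditions:

1. $D\le d^c$ and $\lambda\le(C_mD^2\log d)^{-1}$;
2. $D\le c\log d/\log\log d$, with $\lambda$ arbitrary.

Then every scalar output $\psi$ and every tensor output $\hat{\mathcal T}$ of every $s$-bit learner at time $n$ satisfy

$$\big|\mathbb E_{\mathbb P}\psi^{\le D}-\mathbb E_{\mathbb Q}\psi\big|\le d^{-c}\,(\mathbb E_{\mathbb Q}\psi^2)^{1/2}, \tag{3}$$

$$\big|\mathbb E_{\mathbb P}\langle\hat{\mathcal T}^{\le D},\mathcal T\rangle\big|\le\lambda^2d^{-m/8}\,\big(\mathbb E_{\mathbb Q}\|\hat{\mathcal T}\|^2\big)^{1/2}. \tag{4}$$

**Scope.** With unlimited memory, the best constant in (3) is the usual norm of the centered low-degree likelihood ratio. Theorem 2 bounds what remains of that likelihood ratio after passing through the learner. Any success must come from terms of degree above $D$. Condition 1 allows every polylogarithmic degree at a polylogarithmic noise-to-signal ratio, a regime covered by Theorem 1.

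In particular, the theorem rules out learners whose outputs are degree-$D$ polynomials. Examples are polynomial iterations, and polynomials of linear sketches or of a buffer chosen by looking at positions.

**Linear regret during the burn-in.** Suppose a learner predicts with degree-$D$ estimates $\hat{\mathcal T}_t$ satisfying the mild normalization $\mathbb E_{\mathbb Q}\|\hat{\mathcal T}_t\|^2\le d^{m/8}$. By (4),
$$\mathbb E_{\mathbb P}\|\hat{\mathcal T}_t-\mathcal T\|^2\ge(1-2d^{-m/16})\lambda^2\qquad\text{for all }t\le d^{\alpha_{\sf low}-\varepsilon}.$$
Throughout this period, its regret is asymptotically at least that of predicting zero.

Probe propagation itself has constant degree. The upper and lower bounds can therefore be compared within one class of learners.

**Theorem 3.** Suppose Assumption 2 holds with $\lambda=d^{-o(1)}$. Fix $\gamma\ge1$ and $\varepsilon>0$, and let $n\ge d^{\alpha_{\sf up}+\varepsilon}$. Some learner with $O(d^\gamma\log d)$ bits has outputs $\psi$ and $\hat{\mathcal T}$ of constant degree, with all values in $[-1,1]$, such that
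$$\mathbb E_{\mathbb P}\psi\ge d^{-o(1)},\qquad \mathbb E_{\mathbb Q}\psi^2\le3d^{-2},\qquad \mathbb E_{\mathbb P}\langle\hat{\mathcal T},\mathcal T\rangle\ge d^{-o(1)}.$$
Thus both (3) and (4) fail.

## 5 Memory Thresholds and the Trilemma

**Theorem 4.** The exponents in Theorems 1–3 satisfy $0\le\alpha_{\sf up}-\alpha_{\sf low}<\gamma$. Moreover:

1. If $\gamma\ge\lceil m/2\rceil/2$, both equal $m/2$. If $\gamma<\lceil m/2\rceil/2$, then $\alpha_{\sf low}>m/2$.
2. If $1\le\gamma<m/4$, then
$$m-2\sqrt{m\gamma}\le\alpha_{\sf low}\le\alpha_{\sf up}\le m-2\sqrt{m\gamma}+4\gamma .$$
3. If $\gamma=1$ and $m=\lfloor k^2/4\rfloor-2$ for an integer $k\ge6$, then $\alpha_{\sf low}=\alpha_{\sf up}=m+3-k$.

**Trilemma among memory, computation and sample size.** Let $m\ge5$, and let $1/\lambda$ be polylogarithmic in Assumption 2. Consider three goals: nearly linear memory, low degree, and at most $d^{m/2+\varepsilon}$ observations for a small $\varepsilon$. Any two are compatible.

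- *Giving up low degree.* Store $O(d/\lambda^2)$ observations and maximize the empirical correlation over all $2^{md}$ sign patterns. By Hoeffding's inequality and a union bound, this recovers 99% of the entries with high probability.
- *Giving up linear memory.* Use probe propagation with $\gamma=\lceil m/2\rceil/2$.
- *Giving up the sample size.* Use probe propagation with $\gamma=1$.

Theorems 2 and 4 exclude all three together. The step-size trilemma of Li et al. (2023) disappears under adaptive step sizes, whereas this one holds for every update rule.

**What is not proved.** Theorem 2 is an unconditional statement about low-degree terms. Reading it as hardness for all polynomial-time learners is a heuristic, as is usual for this method. That reading requires noise, since Gaussian elimination solves the case $\lambda=1$. Also, away from the exact cases of Theorem 4, a gap smaller than $\gamma$ can remain between the sample exponents. The first open case is $m=5$ at linear memory, where the exponent lies in $[8/3,11/4]$.

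## Appendix A. Martingale Inequalities under Compression

Fix a deterministic $s$-bit learner, work under $\mathbb Q$, and set $\mathcal G_t=\sigma(M_t,\omega_1,\dots,\omega_t)$. Let $\mathbb E_i$ average over $\omega_i$, with the first $i-1$ observations held fixed.

The next lemma combines three known arguments: the hyperbolic-cosine bound of Pinelis (1994), the trace bound of Ahlswede and Winter (2002), and the level-one inequality of Boolean analysis.

**Lemma 1.** Let $t\le n$ and $q\ge\max\{2,\log(nN)\}$. For $i\le t$, let $v_i\in\mathbb R^N$ be a function of $\omega_i$ and the first $i-1$ observations, with $|v_i|_2\le1$. Put $Z=\sum_{i\le t}Y_iv_i$.

(a) If $\mathbb E_i|v_i|_2^2\le1/n$ for all $i$, then $|\mathbb E[Z\mid\mathcal G_t]|_2\le2q$ with probability at least $1-e^{-q}$.

(b) If $\mathbb E_iv_iv_i^\top\preceq I/n$ for all $i$, then $|\mathbb E[Z\mid\mathcal G_t]|_2\le4q\sqrt s$ with probability at least $1-2e^{-q}$.

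*Proof.* (a) The function $y\mapsto\cosh\sqrt y$ is convex. For given $|z|_2$ and $|v|_2\le1$, the left side below is therefore largest when $z$ and $v$ are parallel:
$$\tfrac12\big(\cosh|z+v|_2+\cosh|z-v|_2\big)\le\cosh|z|_2\cosh|v|_2\le(1+|v|_2^2)\cosh|z|_2 .$$
Iterating gives $\mathbb E\cosh|Z|_2\le e$. By Jensen's inequality, the same holds for $\mathbb E[Z\mid\mathcal G_t]$. Markov's inequality bounds the failure probability by $2e^{1-2q}\le e^{-q}$.

(b) Let $V_i=\sum_{j\le i}v_jv_j^\top$. Since $e^{v_iv_i^\top}\preceq I+2v_iv_i^\top$, the Golden–Thompson inequality gives
$$\mathbb E\operatorname{tr}e^{V_t}\le N(1+2/n)^n\le Ne^2 .$$
Define $Z'=\sum_iY_iv_i\mathbf 1\{\|V_i\|_{\rm op}\le3q\}$. Then $\mathbb E|Z-Z'|_2\le nNe^{2-3q}\le e^{-q}$. Hence $|\mathbb E[Z-Z'\mid\mathcal G_t]|_2\le1$ with probability at least $1-e^{-q}$.

Now condition on $\omega_1,\dots,\omega_t$. The coefficient of $Y_i$ in $Z'$ depends only on earlier labels, and the outer products of these coefficients sum to at most $3qI$. The usual exponential supermartingale gives
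$$\mathbb Ee^{z^\top Z'}\le e^{3q|z|_2^2/2}\qquad\text{for every fixed }z.$$
Suppose a value of $M_t$ has probability $p$, and $Z'$ has mean $\nu$ given that value. Jensen's inequality gives $pe^{z^\top\nu}\le e^{3q|z|_2^2/2}$. Taking $z=\nu/(3q)$ yields $|\nu|_2^2\le6q\log(1/p)$.

The values with $p<2^{-s}e^{-q}$ have total probability at most $e^{-q}$. The claim follows because $1+\sqrt{6q(s+q)}\le4q\sqrt s$. ∎

## Appendix B. Technical Lemmas

**Lemma 2.** A complete $\alpha$-schedule exists if $\gamma\ge1$ and $\alpha>\alpha_{\sf up}$. For $\gamma=1$, one also exists if $m=5$ and $\alpha>11/4$, or if $m=6$ and $\alpha>7/2$.

*Proof.* Fix $\alpha'$ strictly between the stated threshold and $\alpha$. Put $E=m-\alpha'$ and $\kappa=m/2-E>0$. Let $h_a\ge0$ be the supremum of $h$ over $\alpha'$-schedules with root $(A,h)$ and $|A|=a$. Modes can be relabeled, and unused modes can be covered by a leaf. Thus
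$$h_a\ge\min\Big\{\gamma,\ a,\ a-E+\sum_ih_{a_i}\Big\}\qquad\text{whenever }a+\sum_ia_i\le m. \tag{5}$$
It suffices to prove $h_1=1$. Indeed, we can then pick a schedule whose root value exceeds $\max\{0,1-(\alpha-\alpha')\}$. Viewed as an $\alpha$-schedule, it still satisfies (2) after its root value is raised to $1$.

*Step 1: the two halves.* Let $p=\lceil m/2\rceil$, $p'=m-p$ and $c_a=\min\{\gamma,a/2\}$. Two applications of (5) give
$$h_p\ge\min\{c_p,\ p-E+c_{p'},\ h_p+2\kappa\}.$$
Since $p-E>(p-p')/2\ge c_p-c_{p'}$, we obtain $h_p\ge c_p$.

*Step 2: shrinking the blocks.* Suppose $b$ is admissible and $h_b=\gamma$. Put $k=\lfloor(m+2)/b\rfloor-2\ge0$, so that $2(b-1)+kb\le m$. Since $b-1\ge\gamma$, (5) gives
$$h_{b-1}\ge\min\{\gamma,\ h_{b-1}+(b-1-E+k\gamma)\}.$$
The term in parentheses is positive because $\alpha'>\alpha_{\sf up}$. Hence $h_{b-1}=\gamma$. Starting from Step 1 and descending, we find that $b_0=\min\{p,\lfloor2\gamma\rfloor\}$ satisfies $h_{b_0}\ge b_0/2$.

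*Step 3: single modes.* Write $m=1+a+kb_0$ with $1\le a\le b_0$ and $k\ge0$. Put $\rho_1=h_1-1/2$ and $\rho_a=h_a-a/2$. Since $a/2\le\gamma$, (5) gives
$$\rho_1\ge\min\{0,\kappa+\rho_a\},\qquad\rho_a\ge\min\{0,\kappa+\rho_1\}.$$
Thus $\rho_1\ge\min\{0,2\kappa+\rho_1\}$, which forces $h_1\ge1/2$. Finally,
$$h_1\ge\min\{1,\ 1-E+(m-1)h_1\}\ge\min\{1,\ h_1+\kappa\},$$
so $h_1=1$.

In the two special cases, Step 1 gives $h_3=1$, and we replace Step 2 by a direct proof that $h_2=1$.

- For $m=5$, we have $E<9/4$. Then (5) gives $h_2\ge\min\{1,3-E\}\ge3/4$ and $h_1\ge\min\{1,1-E+2h_2\}\ge1/4$. Now $h_2\ge\min\{1,2-E+h_1+h_2\}$ forces $h_2=1$.
- For $m=6$, we have $E<5/2$, so $h_2\ge\min\{1,3-E\}\ge1/2$. Now $h_2\ge\min\{1,2-E+2h_2\}$ forces $h_2=1$. ∎

**Lemma 3.** Given its inputs $\pi_1,\dots,\pi_k$, the output $\pi$ of Transfer has mean
$$f=\mathcal T_A(\pi_1\otimes\cdots\otimes\pi_k),\qquad\text{with }|f|\le1\text{ pointwise}.$$
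At a node of an $\alpha$-schedule, Transfer reads at most $2d^\alpha(1+m\log d)$ observations in expectation.

*Proof.* The accepted observations are i.i.d., with positions uniform on $[d]^A\times\prod_i\Omega_i$. Given $\omega_A=y$, the proposed weight lies in $[-1,1]$ and has mean $f(y)$. Which accepted observations are kept depends only on their $A$-parts, and $\Omega$ is a uniform $N$-subset of $[d]^A$. This proves the formula for the mean.

Collecting $N$ distinct points takes at most $\sum_{i<N}N/(N-i)\le N(1+\log N)$ accepted observations in expectation. The acceptance probability is at least $d^{\sum_ih_i-m+|A|}$. The bound follows from $N\le2d^h$ and (2). ∎

**Lemma 4.** Fix $\delta>0$ and a node on the modes $A$ whose subtree has $L$ internal nodes. There is a deterministic orthogonal projector $\Pi$ on $\mathbb H_A$ such that the node's probe satisfies
$$\mathbb E\pi\pi^\top\succeq\delta^{2L}\Pi,\qquad\|\mathcal T-\Pi\mathcal T\|\le L(r^{m/2}\delta+\varrho_r).$$
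At an internal node, the mean $f$ from Lemma 3 also satisfies $\mathbb Eff^\top\succeq\delta^{2L}\Pi$.

*Proof.* At a leaf, $\mathbb E\langle\pi,g\rangle^2=\|g\|^2$ for every $g$, so we take $\Pi=I$.

At an internal node, let $\Pi_i$ be the children's projectors, and put $S=\mathcal T_A\bigotimes_i\Pi_i$. The children are independent. Lemma 3, Jensen's inequality and induction give
$$\mathbb E\pi\pi^\top\succeq\mathbb Eff^\top=\mathcal T_A\Big(\bigotimes_i\mathbb E\pi_i\pi_i^\top\Big)\mathcal T_A^\top\succeq\delta^{2(L-1)}SS^\top .$$
Let $\Pi$ project onto the left singular vectors of $S$ with singular value at least $\delta$. Then $SS^\top\succeq\delta^2\Pi$, which proves both operator inequalities.

In Hilbert–Schmidt norm, $S$ is within $\varrho_r$ of an operator of rank at most $r^m$. Its squared singular values below $\delta^2$ therefore sum to at most $r^m\delta^2+\varrho_r^2$. Consequently,
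$$\|\mathcal T-\Pi\mathcal T\|\le\|(I-\Pi)S\|_{\rm HS}+\|\mathcal T_A-S\|_{\rm HS}\le r^{m/2}\delta+\varrho_r+\sum_i\|\mathcal T-\Pi_i\mathcal T\|,$$
and induction completes the proof. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

Take a complete schedule with $\alpha=\alpha_{\sf up}+\varepsilon/2$, and let $L$ be its number of internal nodes. Set
$$\delta=\frac{\tau}{4L\sqrt{mr^m}},\qquad K=\big\lceil(24m\,\delta^{-2L}\tau^{-2})^2\big\rceil .$$

*Step 1: the subspaces.* Fix a mode $j$. Let $f$ and $\Pi$ be as in Lemmas 3 and 4 at the root, and put $\Gamma=\mathbb Eff^\top$. A root probe has size $d$, so its entries lie in $[-1,1]$. Hence $\mathbb E\|\hat f-f\|^2\le1/K$ and $\|\hat f\hat f^\top-ff^\top\|_{\rm op}\le2\|\hat f-f\|$.

An average of $K$ independent copies of $ff^\top$ has expected Hilbert–Schmidt distance at most $K^{-1/2}$ from $\Gamma$. The average $\hat\Gamma$ of the $K$ operators $\hat f\hat f^\top$ thus satisfies
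$$\mathbb E\|\hat\Gamma-\Gamma\|_{\rm op}\le3K^{-1/2}.$$
Put $P=I-\hat\Pi_j$. Since $P\hat\Gamma P=0$,
$$\delta^{2L}\|P\Pi\|_{\rm op}^2\le\|P\Gamma P\|_{\rm op}\le\|\hat\Gamma-\Gamma\|_{\rm op}.$$
Also $\|P\mathcal T\|\le\|P\Pi\|_{\rm op}+\|\mathcal T-\Pi\mathcal T\|$, because $\|\mathcal T\|\le1$. Therefore
$$\mathbb E\|\mathcal T-\hat\Pi_j\mathcal T\|^2\le6\delta^{-2L}K^{-1/2}+4L^2r^m\delta^2+4L^2\varrho_r^2\le\frac{\tau^2}{2m}+4L^2\varrho_r^2 .$$

*Step 2: the core.* There are at most $K^m$ coefficients. Given the bases, each $\hat c_{\mathcal B}$ is unbiased for $\langle\mathcal T,\mathcal B\rangle$ and has variance at most $K^{-m-1}$. Thus
$$\mathbb E\|\hat{\mathcal T}-\mathcal T\|^2\le\sum_j\mathbb E\|\mathcal T-\hat\Pi_j\mathcal T\|^2+\frac1K\le\tau^2+4mL^2\varrho_r^2 .$$

*Step 3: resources.* At most one probe per node is stored at any time, so the memory is $O(d^\gamma+Kd+K^m)$. There are at most $mK(L+K)$ calls to Transfer. Lemma 3 bounds the observations in each call, and each of these observations costs $O(\log d)$ operations with search trees. The remaining work is $O(K^2d+K^{2m+1})$. Since $K\le(2r/\tau)^{O(1)}$, the claims follow. ∎

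### C.2 Proof of Theorem 2

By conditioning on the seed and applying Jensen's inequality at the end, we may assume that the learner is deterministic. Unmarked expectations are under $\mathbb Q$.

*Step 1: parameters.* Put $R=mD$ and take $c\le\varepsilon/(25m)$. Under either condition of the theorem, $D\le d^c$ for large $d$.

If an admissible integer exists, let $b$ attain $\alpha_{\sf low}$. Also require $c\le b/2-\gamma$, and set $x=d^{-(\gamma+c)/b}$. Otherwise, set $b=m+1$ and $x=d^{-1/2}$. In both cases,
$$x\le1,\qquad dx^2\ge1,\qquad sx^b\le1\ \text{ if }b\le m. \tag{6}$$
By (1), $(dx)^{-m}(dx^2)^{b-1}\le d^{-\alpha_{\sf low}+cm}$. Hence, for large $d$,
$$\eta:=nR^m(dx)^{-m}(dx^2)^{b-1}\le m^md^{-\varepsilon+2cm}\le\tfrac12d^{-\varepsilon/2}. \tag{7}$$
In particular, $n\le d^m$.

*Step 2: a recursion in the degree.* Identify a position $\omega$ with the set $\{(j,\omega_j):j\in[m]\}\subset[m]\times[d]$. For $S\subseteq[m]\times[d]$, put $u^S=\prod_{(j,l)\in S}u_j(l)$. For a set $F$ of times, let $\partial F$ be the symmetric difference of the positions $\omega_i$ with $i\in F$. Define
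$$G_t^k(S)=\sum_{\substack{F\subseteq[t],\ |F|=k\\ \partial F=S}}\ \prod_{i\in F}Y_i,\qquad g_t^k(S)=\mathbb E[G_t^k(S)\mid\mathcal G_t].$$
The function $g_t^k$ is supported on sets of size at most $mk$, and $\sum_S|g_t^k(S)|\le n^k$.

Given the positions, the $\mathbb P$-mean of $u^S\prod_{i\in F}Y_i$ is $\lambda^{|F|}\mathbf 1\{\partial F=S\}$. Expanding a $\mathcal G_n$-measurable output $\psi$ in monomials therefore gives
$$\mathbb E_{\mathbb P}[\psi^{\le D}u^S]=\sum_{k=0}^D\lambda^k\,\mathbb E[\psi\,G_n^k(S)]=\sum_{k=0}^D\lambda^k\,\mathbb E[\psi\,g_n^k(S)]. \tag{8}$$

Classifying $F$ by its last element gives $G_t^k(S)=\sum_{i\le t}Y_iG_{i-1}^{k-1}(S\triangle\omega_i)$. The field $\mathcal G_t$ is contained in the field generated by $\mathcal G_{i-1}$ and the observations $i,\dots,t$. Those observations are independent of the earlier ones. Conditioning the $i$-th term on this larger field first, we obtain
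$$g_t^k(S)=\mathbb E\Big[\sum_{i\le t}Y_i\,g_{i-1}^{k-1}(S\triangle\omega_i)\ \Big|\ \mathcal G_t\Big]. \tag{9}$$
So each degree is a compressed martingale, driven only by what the learner remembered at the previous degree.

*Step 3: the potential.* For $0\le k\le D$, define
$$\Phi_t^k(W)=\sum_Sx^{|S|}g_t^k(S\triangle W)^2,\qquad\Psi_k=\max_{0\le t\le n}\ \max_{|W|\le m(D-k)}\Phi_t^k(W).$$
Then $\Psi_0=1$ and $\Psi_k\le n^{2D}$. Let $N\le(md+1)^R$ count the subsets of $[m]\times[d]$ of size at most $R$. Put
$$H=2^{m+2}Nn^{D+1},\qquad q=(D+2)\log H,\qquad\Lambda=C_mD^2\log d,$$
with $C_m$ large enough that $\Lambda\ge2^{m+3}q$. We prove by induction on $k$ that
$$p_k:=\mathbb Q(\Psi_k>\Lambda^{2k})\le H^ke^{-q}. \tag{10}$$

The case $k=0$ is immediate. Fix $k\ge1$, $1\le t\le n$ and $W$ with $|W|\le m(D-k)$. Set
$$\phi_i(U)=g_{i-1}^{k-1}(U\triangle W),\qquad v_i(S)=x^{|S|/2}\phi_i(S\triangle\omega_i).$$
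Both are supported on sets of size at most $R$, so $v_i\in\mathbb R^N$. By (9),
$$\sqrt{\Phi_t^k(W)}=\Big|\mathbb E\Big[\sum_{i\le t}Y_iv_i\ \Big|\ \mathcal G_t\Big]\Big|_2. \tag{11}$$

Let $\chi_i$ indicate that $\Phi_{i-1}^{k-1}(W')\le\Lambda^{2k-2}$ for all $W'$ with $|W'|\le m(D-k+1)$. It depends only on the first $i-1$ observations. For $A\subseteq[m]$, define
$$v_i^A(S)=\Lambda^{1-k}\,\chi_i\,v_i(S)\,\mathbf 1\{S\cap\omega_i=(\omega_i)_A\}.$$
Then
$$v_i=\Lambda^{k-1}\sum_{A\subseteq[m]}v_i^A+(1-\chi_i)v_i. \tag{12}$$

*Step 4: bounds on the increments.* Fix $A$, put $a=|A|$, and write $\omega=\omega_i$. For a tuple $J\in[d]^{A^c}$, viewed as a set, let
$$\mu(J)=\Lambda^{2-2k}\chi_i\sum_{S'\cap J=\emptyset}x^{|S'|}\phi_i(S'\cup J)^2 .$$
The sum is at most $\Phi_{i-1}^{k-1}(W\triangle J)$, so $\mu(J)\le1$. A set of size at most $R$ contains at most $R^{m-a}$ such tuples. Therefore
$$\sum_J\mu(J)\le(R/x)^{m-a}\,\Lambda^{2-2k}\chi_i\,\Phi_{i-1}^{k-1}(W)\le(R/x)^{m-a}.$$

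A set in the support of $v_i^A$ has the form $S=S'\cup\omega_A$ with $S'\cap\omega=\emptyset$. For such a set, $S\triangle\omega=S'\cup\omega_{A^c}$. It follows that
$$|v_i^A|_2^2\le x^a\mu(\omega_{A^c})\le x^a,\qquad\mathbb E_i|v_i^A|_2^2\le R^m(dx)^{-m}(dx^2)^a. \tag{13}$$

For a unit vector $z\in\mathbb R^N$, the Cauchy–Schwarz inequality gives
$$(z^\top v_i^A)^2\le\Big(\sum_{S\supseteq\omega_A}z(S)^2\Big)\cdot x^a\mu(\omega_{A^c}).$$
The two factors depend on the independent tuples $\omega_A$ and $\omega_{A^c}$. Their means are at most $(R/d)^a$ and $x^a(R/(dx))^{m-a}$. Hence
$$\mathbb E_i\,v_i^A(v_i^A)^\top\preceq R^m(dx)^{-m}x^{2a}I. \tag{14}$$

*Step 5: closing the induction.* Let $Z_A=\sum_{i\le t}Y_iv_i^A$. There are two cases.

- **If $a<b$, the stream is too short.** By (6), (7) and (13), $|v_i^A|_2\le1$ and $\mathbb E_i|v_i^A|_2^2\le\eta/n\le1/n$. Lemma 1(a) applies.
- **If $a\ge b$, the memory is too small.** By (6), (7), (13) and (14), $|v_i^A|_2^2\le x^b$ and $\mathbb E_iv_i^A(v_i^A)^\top\preceq x^bI/n$. Lemma 1(b) applies to $x^{-b/2}v_i^A$. It gives the bound $4q\sqrt{sx^b}\le4q$.

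In both cases, $|\mathbb E[Z_A\mid\mathcal G_t]|_2\le4q$ with probability at least $1-2e^{-q}$.

The remainder $\sum_iY_i(1-\chi_i)v_i$ has norm at most $n^D$, and it vanishes unless $\Psi_{k-1}>\Lambda^{2k-2}$. By Markov's inequality, its conditional mean given $\mathcal G_t$ has norm above $1$ with probability at most $n^Dp_{k-1}$. Outside these events, (11) and (12) give
$$\sqrt{\Phi_t^k(W)}\le2^{m+2}q\Lambda^{k-1}+1\le\Lambda^k .$$
A union bound over $t$ and $W$ yields
$$p_k\le nN\big(2^{m+1}e^{-q}+n^Dp_{k-1}\big)\le H^ke^{-q}.$$
This proves (10). Since $n^{2D}H^De^{-q}\le1$, we conclude that
$$\mathbb E\Psi_k\le2\Lambda^{2k}\qquad(0\le k\le D). \tag{15}$$

*Step 6: conclusion.* Positions are sets of size $m$. Taking $W=\emptyset$ in (15) gives, for all $t\le n$,
$$\mathbb E\Big[d^{-m}\sum_\omega g_t^k(\omega)^2\Big]\le2(dx)^{-m}\Lambda^{2k}. \tag{16}$$
For $k\ge1$, apply Jensen's inequality to (9) and use the orthogonality of martingale increments. Together with (16) and (7), this gives
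$$\mathbb E\,g_n^k(\emptyset)^2\le\sum_{i\le n}\mathbb E\,g_{i-1}^{k-1}(\omega_i)^2\le2n(dx)^{-m}\Lambda^{2k-2}\le d^{-\varepsilon/2}\Lambda^{2k-2}.$$

Let $\Sigma=\sum_{k=0}^{D-1}(\lambda\Lambda)^k$. Under condition 1, $\Sigma\le D$. Under condition 2, $\Lambda\le\log^4d$ for large $d$, so $\Sigma\le Dd^{4c}$. In both cases, $\Sigma\le d^{5c}$ and $\Lambda\le d^{3c}$ for large $d$.

Take $S=\emptyset$ in (8). The term $k=0$ equals $\mathbb E\psi$, so the Cauchy–Schwarz inequality gives
$$|\mathbb E_{\mathbb P}\psi^{\le D}-\mathbb E\psi|\le d^{-\varepsilon/4}\,\Sigma\,(\mathbb E\psi^2)^{1/2}.$$
Since $6c<\varepsilon/4$, this proves (3).

Finally, apply (8) to $\hat{\mathcal T}(\omega)$ with $S=\omega$, and average over $\omega$. Here $\mathcal T(\omega)=\lambda u^\omega$, and the term $k=0$ vanishes. By (16) and $dx\ge\sqrt d$,
$$|\mathbb E_{\mathbb P}\langle\hat{\mathcal T}^{\le D},\mathcal T\rangle|\le\sqrt2\,\lambda^2d^{-m/4}\Lambda\Sigma\,\big(\mathbb E\|\hat{\mathcal T}\|^2\big)^{1/2}.$$
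Since $8c<m/8$, this proves (4). ∎

### C.3 Proof of Theorem 3

Use the schedule from C.1, and evaluate it once for each mode to obtain $\pi_1,\dots,\pi_m\in\{\pm1\}^d$. Put $\mathcal X=\pi_1\otimes\cdots\otimes\pi_m$. Let $Z$ be the average of $Y\mathcal X(\omega)$ over $d$ further observations. If the procedure needs more than $n$ observations, stop it and output zero. Otherwise, output
$$\psi=Z^2,\qquad\hat{\mathcal T}=Z\mathcal X .$$

Acceptance and stopping depend only on the positions and the seed. Each root weight is a product of $L$ labels, so both outputs have degree at most $2(mL+1)$. The memory is $O(d^\gamma\log d)$ bits. By Lemma 3 and Markov's inequality, the procedure is stopped early with probability at most $d^{-\varepsilon/3}$ for large $d$.

Under $\mathbb Q$, $Z$ is an average of $d$ independent signs. Hence $\mathbb E_{\mathbb Q}\psi^2\le3d^{-2}$.

Under $\mathbb P$, fix the factors, write $u_A=\bigotimes_{j\in A}u_j$, and first ignore early stopping. At a leaf, $\mathbb E\langle\pi,u_A\rangle^2=1$. At an internal node with input probes $\pi^{(i)}$, Lemma 3 and independence give
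$$\mathbb E\langle\pi,u_A\rangle^2\ge\lambda^2\prod_i\mathbb E\langle\pi^{(i)},u_{A_i}\rangle^2 .$$
Thus $\mathbb E\langle\mathcal X,\mathcal T\rangle^2\ge\lambda^{2mL+2}$. Also $\mathbb E[Z\mid\mathcal X]=\langle\mathcal X,\mathcal T\rangle$. Accounting for early stopping, both $\mathbb E_{\mathbb P}\psi$ and $\mathbb E_{\mathbb P}\langle\hat{\mathcal T},\mathcal T\rangle$ are at least
$$\lambda^{2mL+2}-d^{-\varepsilon/3}=d^{-o(1)}. \qquad\blacksquare$$

### C.4 Proof of Theorem 4

The two expressions in (1) differ only by a floor, so $0\le\alpha_{\sf up}-\alpha_{\sf low}<\gamma$.

For part 1, the expression defining $\alpha_{\sf low}$ equals
$$\frac m2+(m+2-2b)\Big(\frac12-\frac\gamma b\Big).$$
It exceeds $m/2$ for every admissible $b$. An admissible $b$ exists exactly when $2\gamma<\lceil m/2\rceil$.

For part 2, the integer $b=\lceil\sqrt{m\gamma}\rceil$ is admissible. It gives
$$\alpha_{\sf low}\ge m+1-b-\gamma m/b\ge m-2\sqrt{m\gamma}.$$
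For every $b$, the expression defining $\alpha_{\sf up}$ is at most
$$m+1+3\gamma-b-\gamma m/b\le m-2\sqrt{m\gamma}+4\gamma .$$

For part 3, the integer $b=\lfloor k/2\rfloor$ is admissible and $(m+2)/b=k-b$. Hence $\alpha_{\sf low}\ge m+3-k$. Every positive integer $b$ satisfies $b(k-b)\le m+2$, so $\lfloor(m+2)/b\rfloor\ge k-b$. Hence $\alpha_{\sf up}\le m+3-k$. ∎
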